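# The difficulty of inverse estimation in subordinated white noise

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 62G05, 62C20, 65J20, 60G51.

*Key words and phrases.* Ill-posed problems, Lévy white noise, minimax lower bound, sequential design, optimal difficulty.

**Abstract**

We study linear ill-posed problems in a Hilbert scale over $L_2(0,1)$, where the operator maps the solution set into a Sobolev ball of order greater than $1/2$. The noise is the derivative of a subordinated Wiener process with known law. For every such noise we find the exact order, jointly in $n$ and the noise level, of the minimax error attainable from $n$ linear functionals of the data. The lower bound covers nonlinear estimators, all fixed designs, and sequential designs made of functions of bounded variation. It is attained by local averages. If the noise has no Gaussian component, the Gaussian rate can be beaten, and the result shows how many observations each improvement costs.

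**1.** An unknown element $x$ is to be recovered from

$$y_\delta^\xi=Ax+\delta\xi, \tag{1}$$

where $\xi$ is a noise and $\delta>0$ is its level. Let $x$ lie in a ball $X_s^R$ of smoothness $s$ in a Hilbert scale, and let $A$ smooth by $a$ degrees along this scale. For deterministic noise with $\|\xi\|\le1$ the best error has order $\delta^{s/(s+a)}$ (Natterer (1984)). Nussbaum and Pereverzev (1999) considered Gaussian noise whose coordinates in the singular basis of $A$ are independent, with standard deviations of order $k^{-\beta}$. For $0\le\beta\le a$, and under a commutativity assumption, they obtained the minimax rate

$$\delta^{\frac{s}{s+a-\beta+1/2}}. \tag{2}$$

Thus white noise ($\beta=0$) adds one half to the degree of ill-posedness. They also studied the *difficulty* of estimation, that is, the number $n$ of observed functionals

$$v_i=(f_i,Ax)+\delta(f_i,\xi),\qquad i=1,\dots,n. \tag{3}$$

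For linear estimators and fixed designs $f_1,\dots,f_n$, they bounded the error below by a multiple of $n^{-s}$ plus (2). Spectral cut-off reaches (2) with the least difficulty that this bound allows.

How far can these results be improved if the noise is still white but no longer Gaussian? The risk of a linear estimator depends only on the covariance of the noise, so linear estimators gain nothing. At the other extreme, if $\xi$ is the derivative of a pure jump Lévy process with known law, the complete record (1) reveals all the jumps and determines $x$ exactly. The question is therefore one of difficulty: how much of the noise can $n$ functionals remove?

We answer it for the derivative of any subordinated Wiener process. This class includes the Gaussian, symmetric stable, symmetric normal inverse Gaussian and symmetric variance gamma noises. Let $\Psi$ be the characteristic exponent of the process, and put

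$$\omega_n=\inf_{u>0}\frac{n+\Psi(u)}{u},\qquad \delta_n=\frac{\delta\,\omega_n}{\sqrt n}. \tag{4}$$

Under conditions (6), (7) below, which require $s+a>1/2$, we prove that the least error attainable with difficulty $n$ has the order

$$\min\Big\{1,\ n^{-s}+\delta_n^{\frac{s}{s+a+1/2}}\Big\}. \tag{5}$$

The constants do not depend on $n$, $\delta$ or the law of the noise. For Gaussian white noise $\delta_n=\sqrt2\,\delta$. For stable noise of index $\alpha\in[1,2]$ we have $\delta_n\asymp\delta n^{1/2-1/\alpha}$.

Optimal discretization under Gaussian white noise was developed further by Mathé and Pereverzev (2001). Regularization under non-Gaussian noise with second moments is treated by Bissantz et al. (2007) and Harrach, Jahn and Potthast (2023). Hohage and Werner (2014) showed that $L_1$ data fitting gives improved upper bounds in a deterministic model of impulsive noise.

The closest earlier result on lower bounds that we know is parametric. Aït-Sahalia and Jacod (2008) computed the Fisher information about a constant drift in equidistant increments of a stable process. For $n$ increments on the unit interval it has order $n^{2/\alpha-1}$. We know of no earlier bound of this kind for general designs. There the observations are dependent, and a sequential design can search for large jumps and then avoid them. Sequential measurements are known to help in locating spikes (Indyk, Price and Woodruff (2011)). The main step of this paper, Lemma 1, shows that here they gain at most a constant factor.

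**2.** Let $X=L_2(0,1)$, with norm $\|\cdot\|$. The Hilbert scale is generated by an operator $L$ with

$$L^{-1}=\sum_{k=1}^\infty l_k\psi_k(\psi_k,\cdot),\qquad l_k\asymp k^{-1}, \tag{6}$$

where $\{\psi_k\}$ is an orthonormal basis. We write $\|x\|_\mu=\|L^\mu x\|$ and $X_s^R=\{x:\|x\|_s\le R\}$. Fix $s>0$ and $a\ge0$, and assume that

$$d_1\|x\|_{-a}\le\|Ax\|\le d_2\|x\|_{-a},\qquad \|Ax\|_{W_2^r(0,1)}\le d_3\|x\|_s,\qquad r:=s+a>\tfrac12. \tag{7}$$

We do not require $L$ and $A^*A$ to commute. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $s,a,R$ and the constants in (6), (7).

Both examples of Nussbaum and Pereverzev (1999) fit these conditions. Symm's operator for a smooth curve of logarithmic capacity different from one satisfies them with $a=1$ in the periodic Sobolev scale. For $a$-fold integration take $L=(A^*A)^{-1/(2a)}$. Then $X_s$ embeds in $W_2^s$ when $s$ is a multiple of $2a$, and hence for all $s>0$ by interpolation.

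We now describe the noise. Let $\sigma_0\ge0$, and let $\rho$ be a measure on $(0,\infty)$ with $\int\min(z,1)\rho(dz)<\infty$. Let $\Pi$ be a Poisson point process on $(0,1)\times(0,\infty)$ with intensity $dt\,\rho(dz)$, and define the random measure

$$T(E)=\sigma_0^2|E|+\sum_{(t,z)\in\Pi,\ t\in E}z.$$

With a Wiener process $W$ independent of $\Pi$, put $Z(t)=W(T((0,t]))$ and $(f,\xi)=\int f\,dZ$. We call $\xi$ a *subordinated white noise*; see Sato (1999), §30. Given $\Pi$, the variables $(f,\xi)$ are jointly Gaussian with mean zero and covariances $\int fg\,dT$. Unconditionally, the values of $\xi$ on disjoint sets are independent, and

$$\mathbf E e^{iu(1_E,\xi)}=\mathbf Ee^{-u^2T(E)/2}=e^{-|E|\Psi(u)},\qquad \Psi(u)=\frac{\sigma_0^2u^2}{2}+\int\big(1-e^{-zu^2/2}\big)\rho(dz). \tag{8}$$

No moments of $\xi$ are assumed. For example, $\sigma_0=0$ and $\rho(dz)=c_\alpha z^{-1-\alpha/2}dz$ give the stable noise with $\Psi(u)=|u|^\alpha$, $0<\alpha<2$.

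We admit two kinds of designs in (3). In a *fixed* design, $f_1,\dots,f_n$ are arbitrary elements of $X$. In a *sequential* design, $f_i=f_i(t;v_1,\dots,v_{i-1})$ is a Borel function which is right-continuous and of bounded variation in $t\in[0,1)$. No bound on the variation is imposed; the condition allows $(f_i,\xi)$ to be defined pathwise, by integration by parts. All functionals are applied to the same realization of (1). Designs and estimators may also depend on an independent randomization. Put

$$\Delta^*_{n,\delta}(A,X_s^R,\xi)=\inf_f\ \inf_{\hat x}\ \sup_{x\in X_s^R}\big(\mathbf E\|x-\hat x(v_1,\dots,v_n)\|^2\big)^{1/2},$$

where $f$ runs over designs of both kinds and $\hat x$ over all measurable estimators.

We shall use a standard property of Gaussian models, which follows by induction on the number of observations. Given the values $v$ of sequentially chosen linear functionals, the conditional law is the same as for the fixed design $f_1,f_2(\cdot\,;v_1),\dots$; see Traub, Wasilkowski and Woźniakowski (1988), ch. 6.

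**3.** This section proves the lower bound. Assume first that $\omega_n>0$. Then $\Psi$ is unbounded, so $\sigma_0>0$ or $\rho$ has infinite mass.

Fix $x\in X$ and a nonrandomized design. We may suppose that $f_1,\dots,f_n$ are linearly independent for every $v$. Indeed, a functional in the span of its predecessors has a known value, and we may replace it by the first monomial outside that span. Put

$$F_i=(f_1,\dots,f_i)^\top,\qquad \Sigma_i=\int F_iF_i^\top dT,\qquad \kappa_i(t)=F_i(t)^\top\Sigma_i^{-1}F_i(t),\qquad \kappa_0=0.$$

For almost every $\Pi$, the matrices $\Sigma_i$ are invertible for all $v$. For a sequential design this holds because $T$ charges every interval. For a fixed design it holds because either $\sigma_0>0$, or the atoms of $T$ include an infinite i.i.d. uniform sequence.

The function $\kappa_i$ depends on $v$ only through $v_1,\dots,v_{i-1}$. It is nondecreasing in $i$, since $\kappa_i(t)$ is the maximum of $f(t)^2$ over $f\in\operatorname{span}\{f_1,\dots,f_i\}$ with $\int f^2dT\le1$. We drop the index when $i=n$.

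Given $\Pi$, the density of $(v_1,\dots,v_i)$ is

$$p_i(v;\Pi)=\frac{\exp\big(-e_i^\top\Sigma_i^{-1}e_i/(2\delta^2)\big)}{(2\pi\delta^2)^{i/2}(\det\Sigma_i)^{1/2}},\qquad e_i=(v_1,\dots,v_i)^\top-(F_i,Ax). \tag{9}$$

For $h\in X$ let $Q(h)=(F,h)^\top\Sigma^{-1}(F,h)$. Then $\delta^{-2}\mathbf EQ(h)$ is the Fisher information about a shift of $Ax$ in the direction $h$, for a statistician who is told $\Pi$ after the measurements have been made.

LEMMA 1. *Let $\xi$ be a subordinated white noise with $\omega_n>0$. For every $x$, $\delta$ and design as above, there is a function $w\ge0$ such that*

$$\int_0^1w\,dt\le\frac{48\,n}{\omega_n^2}\qquad\text{and}\qquad \mathbf EQ(h)\le\int_0^1h^2w\,dt\quad\text{for all }h\in X.$$

PROOF. We study the effect of adding one point to $\Pi$. Such rank-one updates are familiar from least squares with random design; see, for example, Mourtada (2022). Here the design depends on $\Pi$ through $v$, so the likelihood has to be updated as well.

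Let $\Pi^+=\Pi\cup\{(t,z)\}$ and keep $v$ fixed. Then $\Sigma_i$ becomes $\Sigma_i+zF_i(t)F_i(t)^\top$. Its determinant is multiplied by $1+z\kappa_i(t)$, its inverse decreases, and the row vector $F_i(t)^\top\Sigma_i^{-1}$ is divided by $1+z\kappa_i(t)$. By (9), for every $v$,

$$p_i(v;\Pi^+)\ge(1+z\kappa_i(t))^{-1/2}\,p_i(v;\Pi).$$

Here and below $\kappa_i$ refers to $\Pi$, and $p_0=1$.

The Mecke formula (Last and Penrose (2018), Theorem 4.1) states that, for measurable $\Phi\ge0$,

$$\mathbf E\sum_{(t,z)\in\Pi}\Phi(t,z,\Pi)=\iint\mathbf E\,\Phi(t,z,\Pi^+)\,\rho(dz)\,dt.$$

Let $g(t,z,\Pi,v)\ge0$ depend on $v$ only through $v_1,\dots,v_i$, where $0\le i\le n$. Taking $\Phi=\int g\,p_i\,dv_1\cdots dv_i$, we obtain

$$\mathbf E\sum_{(t,z)\in\Pi}g(t,z,\Pi,v)\ \ge\ \mathbf E\iint\frac{g(t,z,\Pi^+,v)}{(1+z\kappa_i(t))^{1/2}}\,\rho(dz)\,dt. \tag{10}$$

Both expectations refer to the joint law of $(\Pi,v)$. For $\kappa\ge0$ define

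$$G(\kappa)=\sigma_0^2\kappa+\int\frac{z\kappa}{1+z\kappa}\,\rho(dz),\qquad D(\kappa)=\sigma_0^2+\int\frac{z}{(1+z\kappa)^{5/2}}\,\rho(dz).$$

The function $D$ is positive, and it is finite except possibly at $0$. We use the conventions $0\cdot\infty=0$ and $1/\infty=0$.

*Step 1.* The function $g=z(\kappa_i(t)-\kappa_{i-1}(t))$ is nonnegative and does not depend on $v_i,\dots,v_n$. So (10) applies with the index $i-1$. Put $\tau_i=(1+z\kappa_i(t))^{-1}$. Passing to $\Pi^+$ turns $z\kappa_i(t)$ into $1-\tau_i$, and hence turns $g$ into $\tau_{i-1}-\tau_i$. Moreover,

$$\sum_{i=1}^n\sqrt{\tau_{i-1}}\,(\tau_{i-1}-\tau_i)\ge\int_{\tau_n}^1\sqrt\tau\,d\tau\ge\frac23(1-\tau_n)=\frac23\,\frac{z\kappa(t)}{1+z\kappa(t)}.$$

On the other hand,

$$\sigma_0^2\int_0^1\kappa\,dt+\sum_{(t,z)\in\Pi}z\kappa(t)=\int\kappa\,dT=\operatorname{tr}(\Sigma^{-1}\Sigma)=n.$$

Summing (10) over $i$ therefore gives

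$$\mathbf E\int_0^1G(\kappa(t))\,dt\le\tfrac32\,n. \tag{11}$$

*Step 2.* Write $Q=Q(h)$ and $\varphi(t)=F(t)^\top\Sigma^{-1}(F,h)$. Then

$$Q=\int_0^1\varphi h\,dt=\int\varphi^2\,dT.$$

Passing to $\Pi^+$ divides $\varphi(t)$ by $1+z\kappa(t)$ and does not increase $Q$. Apply (10) with $i=n$ and $g=z\varphi(t)^2\,1\{Q\le M\}$, where $M<\infty$. Adding the term with $\sigma_0^2$, we get

$$\mathbf E\,Q\,1\{Q\le M\}\ge\mathbf E\,1\{Q\le M\}\int_0^1\varphi^2D(\kappa)\,dt.$$

Since $2\varphi h\le\varphi^2D(\kappa)+h^2/D(\kappa)$, it follows that

$$2\,\mathbf E\,Q\,1\{Q\le M\}\le\mathbf E\,Q\,1\{Q\le M\}+\mathbf E\int_0^1\frac{h^2}{D(\kappa)}\,dt.$$

Subtract the first term on the right, which is finite, and let $M\to\infty$. This gives $\mathbf EQ\le\int h^2w\,dt$ with $w(t)=\mathbf E[1/D(\kappa(t))]$.

*Step 3.* Fix $\kappa\ge0$ and $u>0$. If $z\kappa\ge1$, then $1-e^{-zu^2/2}\le2z\kappa/(1+z\kappa)$. If $z\kappa<1$, then

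$$1-e^{-zu^2/2}\le zu^2/2\le3u^2z(1+z\kappa)^{-5/2}.$$

Hence $\Psi(u)\le2G(\kappa)+3u^2D(\kappa)$. Inserting this in (4) and minimizing over $u$, we find

$$\frac1{D(\kappa)}\le\frac{12\,(n+2G(\kappa))}{\omega_n^2}.$$

Together with (11), this yields $\int w\,dt\le48n/\omega_n^2$. ∎

For stable noise with $1\le\alpha\le2$ and $h=1$, the bound has order $n^{2/\alpha-1}$. So no design in our class improves the order of the information that Aït-Sahalia and Jacod (2008) found for equidistant increments.

THEOREM 1. *Let (6), (7) hold. For every subordinated white noise $\xi$, every $n\ge1$ and every $\delta>0$,*

$$\Delta^*_{n,\delta}(A,X_s^R,\xi)\ge c\,\min\Big\{1,\ n^{-s}+\delta_n^{\frac{s}{s+a+1/2}}\Big\}.$$

PROOF. We bound a Bayes risk, so any external randomization may be held fixed. For $m\ge1$ take the prior

$$x=\sum_{k=m+1}^{2m}\theta_k\psi_k,\qquad \theta\sim N(0,\gamma^2I_m),\qquad m\gamma^2=\varepsilon^2,\qquad \varepsilon=c_1m^{-s}.$$

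By (6) we can choose $c_1$ so that $\|x\|\le2\varepsilon$ implies $x\in X_s^R$. Then $\mathbf P(x\notin X_s^R)\le1/4$.

Suppose that the statistician receives side information with the following property.

(∗) Given the data and the side information, $\theta$ is Gaussian. With probability at least $3/4$, its conditional covariance has at least $m/2$ eigenvalues not smaller than $\gamma^2/2$.

The median of a chi-square variable with $j$ degrees of freedom is at least $j/3$. By Anderson's inequality, (∗) therefore implies $\mathbf P(\|x-\hat x\|^2\ge\varepsilon^2/12)\ge3/8$ for every estimator. Consequently

$$\sup_{x\in X_s^R}\mathbf E\|x-\hat x\|^2\ge\Big(\frac38-\frac14\Big)\frac{\varepsilon^2}{12}=c\,m^{-2s}. \tag{12}$$

First take $m=2n$ and reveal $\xi$. The data become $n$ exact linear functionals of $\theta$. The conditional covariance is $\gamma^2$ times an orthogonal projector of rank at least $n$, so (∗) holds. This gives $\Delta^*_{n,\delta}\ge cn^{-s}$, the known order for exact data (cf. Novak (1992)). If $\omega_n=0$, the proof is complete.

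Now let $\omega_n>0$ and reveal $\Pi$. By (9), the conditional law of $\theta$ is Gaussian with covariance $\gamma^2(I+H)^{-1}$, where

$$H=\gamma^2\delta^{-2}B^\top\Sigma^{-1}B,\qquad B_{ik}=(f_i,A\psi_k),\qquad \operatorname{tr}H=\gamma^2\delta^{-2}\sum_{k=m+1}^{2m}Q(A\psi_k).$$

For a unit vector $x'$ in the span of $\psi_{m+1},\dots,\psi_{2m}$, conditions (6), (7) give $\|Ax'\|\le Cm^{-a}$ and $\|Ax'\|_{W_2^r}\le Cm^s$. The Gagliardo–Nirenberg inequality

$$\|y\|_\infty\le C\|y\|^{1-1/(2r)}\|y\|_{W_2^r}^{1/(2r)}$$

then yields $\|Ax'\|_\infty\le Cm^{1/2-a}$. Maximizing over $x'$ at each point $t$, we get

$$\sum_{k=m+1}^{2m}(A\psi_k)(t)^2\le Cm^{1-2a}.$$

Apply Lemma 1 for each fixed $\theta$, and then average over the prior. Since $w$ does not depend on $h$,

$$\mathbf E\operatorname{tr}H\le C\gamma^2m^{1-2a}\frac{n}{\delta^2\omega_n^2}\le C_1m^{-2r}\delta_n^{-2}.$$

Take $m=\lceil(8C_1\delta_n^{-2})^{1/(2r+1)}\rceil$. Then $\mathbf E\operatorname{tr}H\le m/8$, so $\operatorname{tr}H\le m/2$ with probability at least $3/4$. On this event at most $m/2$ eigenvalues of $H$ exceed one. Thus (∗) holds, and (12) gives

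$$\Delta^*_{n,\delta}\ge c\min\{1,\ \delta_n^{s/(r+1/2)}\}.$$

The two bounds together prove the theorem. ∎

**4.** We now construct an estimator that attains this bound. It measures the mean of $y=Ax$ three times on each of many short intervals, and discards the intervals where the three values disagree.

Fix $\omega>\omega_n$ and choose $u>0$ with $n+\Psi(u)\le\omega u$. Put

$$\lambda=\frac1{n+\Psi(u)}\le\frac1n,\qquad \sigma=\frac{3\delta}{\lambda u}\le3\delta\omega. \tag{13}$$

Write $\bar y(E)$ for the mean of $y$ over a set $E$. Given an interval $I$ of length $\lambda$, cut it into $3K$ equal pieces and assign them cyclically to three sets $E_1,E_2,E_3$. With auxiliary independent $N(0,1)$ variables $g_\nu$, form

$$Y_\nu(I)=\frac3\lambda(1_{E_\nu},y_\delta^\xi)+\sigma g_\nu=\bar y(E_\nu)+\sigma\eta_\nu,\qquad \eta_\nu=u(1_{E_\nu},\xi)+g_\nu,\qquad \nu=1,2,3. \tag{14}$$

The variables $\eta_\nu$ belonging to a family of disjoint intervals are all i.i.d., and their law does not depend on $K$. They need not have any moments, but the following selection gives them a bounded variance.

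LEMMA 2. *Let $\chi$ be the indicator of the event $\{|\eta_1-\eta_2|\le1,\ |\eta_1-\eta_3|\le1\}$. Then*

$$\bar p:=\mathbf E\chi\ge10^{-3},\qquad \mathbf E\chi\eta_1=0,\qquad \mathbf E\chi\eta_1^2\le4.$$

PROOF. Given $\Pi$, the variable $\eta_1$ is centered normal with variance $U=1+u^2T(E_1)$. By (8) and (13), $\mathbf Ee^{-(U-1)/2}\ge e^{-1/3}$. Hence

$$\mathbf P(U>3)\le\frac{1-e^{-1/3}}{1-e^{-1}}<\frac12.$$

It follows that $\mathbf P(|\eta_1|\le1/2)\ge\frac12\mathbf P(|g_1|\le1/\sqrt{12})\ge1/10$, which gives the first assertion.

The density of any centered normal law at $t$ is at most $1/(4|t|)$, so the same holds for $\eta_1$. Therefore $\mathbf P(|\eta_1-t|\le1)\le1/|t|$ for $|t|\ge2$, and

$$\mathbf E\chi\eta_1^2\le\sup_t\ t^2\,\mathbf P(|\eta_1-t|\le1)^2\le4.$$

The second assertion follows by symmetry. ∎

A constant fraction of the intervals may be discarded. To fill the gaps without losing a logarithm, we adapt the multilevel Monte Carlo scheme of Krieg (2019), which refines that of Wasilkowski and Woźniakowski (2007). The random discarding takes the place of their random sampling.

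Let $q\ge q_0$ and $J\ge0$ be integers with $6q2^J\le n$. The integer constant $q_0$ is specified below. At level $j=0,\dots,J$ use the $N_j=q2^j$ intervals

$$I_{ji}=\Big[\frac{2i-1}{2N_j},\ \frac{2i-1}{2N_j}+\lambda\Big),\qquad i=1,\dots,N_j.$$

Their left endpoints, over all levels, are distinct multiples of $1/(2N_J)$. Since $\lambda\le1/(2N_J)$, the intervals are disjoint. The design has $3\sum_jN_j\le n$ functionals.

Let $S_jg\in\mathbb R^{N_j}$ be the vector of means of a function $g$ over the intervals $I_{ji}$, and put $|\zeta|_j^2=N_j^{-1}\sum_i\zeta_i^2$. Let $V_j$ be the space of functions that are polynomials of degree less than $r$ on each dyadic interval of length $2^{-j}$.

For $g\in V_j$, consider the step function with value $(S_jg)_i$ on $[(i-1)/N_j,i/N_j)$. By equivalence of norms on polynomials and scaling, its $L_2$ distance from $g$ is at most $Cq^{-1}\|g\|$. So for $q_0$ large enough,

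$$\tfrac12\|g\|\le|S_jg|_j\le2\|g\|,\qquad \|g\|_\infty^2\le C2^j\|g\|^2,\qquad g\in V_j. \tag{15}$$

Let $P_j\zeta$ be the element $g\in V_j$ minimizing $|\zeta-S_jg|_j$. Then $P_j$ is linear, $P_jS_j$ is the identity on $V_j$, and $\|P_j\zeta\|\le2|\zeta|_j$.

Let $\chi_{ji}$ be the indicator that both $Y_2(I_{ji})$ and $Y_3(I_{ji})$ lie within $\sigma$ of $Y_1(I_{ji})$. Starting from $\hat y_{-1}=0$, define

$$\hat y_j=\hat y_{j-1}+P_j\zeta^j,\qquad \zeta^j_i=\frac{\chi_{ji}}{\bar p}\big(Y_1(I_{ji})-(S_j\hat y_{j-1})_i\big). \tag{16}$$

Finally, take the quasi-solution in the sense of Ivanov, Vasin and Tanana (1978):

$$\hat x=\operatorname*{argmin}_{x'\in X_s^R}\|Ax'-\hat y_J\|. \tag{17}$$

Averaging $\hat x$ over the auxiliary variables $g_\nu$ removes the randomization and does not increase the risk.

THEOREM 2. *Under the conditions of Theorem 1,*

$$\Delta^*_{n,\delta}(A,X_s^R,\xi)\asymp\min\Big\{1,\ n^{-s}+\delta_n^{\frac{s}{s+a+1/2}}\Big\},$$

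*with constants independent of $n$, $\delta$ and $\Psi$. This order is attained with a fixed design consisting of indicators of finite unions of intervals. The design and the estimator depend on $\delta$ and $\Psi$.*

PROOF. Only the upper bound remains. The estimator $\hat x=0$ has error at most $C$. It therefore suffices to attain the error

$$C\big(n^{-s}+(\sigma^2/n)^{\frac{s}{2r+1}}\big), \tag{18}$$

and then to use (13) with $\omega$ close enough to $\omega_n$. If $n<6q_0$ or $\sigma^2>n$, the zero estimator attains (18). Otherwise let $2^J$ be the largest power of two not exceeding

$$\min\big\{n/(6q_0),\ (n/\sigma^2)^{1/(2r+1)}\big\},$$

put $q=\lfloor n/(6\cdot2^J)\rfloor$, and use (17).

Since $r>1/2$, the set $A(X_s^R)$ is equicontinuous. So $\bar y(E_\nu)\to\bar y(I)$ as $K\to\infty$, uniformly in $x$. Because of the Gaussian terms $\sigma g_\nu$, the joint law of the variables (14) converges in total variation, uniformly in $x$, to the law in the model

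$$Y_\nu(I)=\bar y(I)+\sigma\eta_\nu. \tag{19}$$

The loss of (17) is bounded, and as a function of these variables it does not depend on $K$. Hence it is enough to prove (18) in the model (19) and then take $K$ large. In this model $\chi_{ji}$ is the indicator from Lemma 2.

We need two facts. First, there is $y_j\in V_j$ such that

$$\sum_{\mathcal I}2^{-j}\sup_{\mathcal I}|y-y_j|^2\le C4^{-jr}\|y\|^2_{W_2^r},$$

where $\mathcal I$ runs over the dyadic intervals of length $2^{-j}$. This is the Bramble–Hilbert lemma combined with the Sobolev embedding and scaling; for noninteger $r$ see Dupont and Scott (1980). By (7),

$$\|y-y_j\|+|S_j(y-y_j)|_j\le C2^{-jr},\qquad\text{and hence}\qquad \|y-P_jS_jy\|\le C2^{-jr}. \tag{20}$$

Second, let $\{b_k\}$ be a basis of $V_j$ orthonormal for the norm $|S_j\cdot|_j$. By (15), $\sum_k(S_jb_k)_i^2\le C2^j$ for every $i$. Thus, for a square integrable vector $\zeta$ with independent coordinates,

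$$\mathbf E\|P_j(\zeta-\mathbf E\zeta)\|^2\le\frac4{N_j^2}\sum_i\operatorname{Var}(\zeta_i)\sum_k(S_jb_k)_i^2\le\frac Cq\,\mathbf E|\zeta|_j^2. \tag{21}$$

Now condition on the observations at levels below $j$. The coordinates of $\zeta^j$ are independent. By Lemma 2, the conditional mean of $\zeta^j$ is $S_j(y-\hat y_{j-1})$. The conditional mean of $|\zeta^j|_j^2$ is at most

$$C\big(|S_j(y-\hat y_{j-1})|_j^2+\sigma^2\big)\le C\big(4^{-jr}+\|y-\hat y_{j-1}\|^2+\sigma^2\big),$$

where we used (15), (20) and $\hat y_{j-1}\in V_j$. By (16), the conditional mean of $\hat y_j$ is $P_jS_jy$. Writing $\mathcal E_j=\mathbf E\|y-\hat y_j\|^2$, we obtain from (20) and (21)

$$\mathcal E_j\le C_2\Big(4^{-jr}+\frac{\mathcal E_{j-1}+\sigma^2}{q}\Big),\qquad \mathcal E_{-1}\le C.$$

The constant $C_2$ does not depend on $q$. Choose $q_0$ so large that also $C_2/q_0\le4^{-r}/2$. Iteration gives

$$\mathcal E_J\le C\big(4^{-Jr}+\sigma^2/q\big)\le C\big(n^{-2r}+(\sigma^2/n)^{\frac{2r}{2r+1}}\big).$$

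The element $A\hat x$ is the projection of $\hat y_J$ on the compact convex set $A(X_s^R)$, so $\|A\hat x-y\|\le\|\hat y_J-y\|$. The interpolation inequality in the Hilbert scale and (7) give

$$\|x-\hat x\|\le\|x-\hat x\|_{-a}^{s/r}\,\|x-\hat x\|_s^{a/r}\le C\|y-\hat y_J\|^{s/r}.$$

By Jensen's inequality $\mathbf E\|x-\hat x\|^2\le C\mathcal E_J^{s/r}$, and (18) follows. ∎

Since $\Psi(u)\ge\sigma_0^2u^2/2$ and $\Psi(u)/u^2\to\sigma_0^2/2$ as $u\to\infty$, formula (4) gives $\delta_n\to\sqrt2\,\sigma_0\delta$. With unlimited difficulty, only the Gaussian component of the noise matters. Theorem 2 gives the speed at which the rest can be removed.

**5.** To compare with the scale of Gaussian noises behind (2), consider the noises $\xi_\alpha$ with exponents

$$\Psi_\alpha(u)=\frac{(1+u^2)^{\alpha/2}-1}{\alpha},\qquad 0<\alpha\le2. \tag{22}$$

For $\alpha<2$ they correspond to $\sigma_0=0$ and $\rho(dz)=c_\alpha z^{-1-\alpha/2}e^{-z/2}dz$. The noise $\xi_2$ is Gaussian white noise, and $\xi_1$ is normal inverse Gaussian. Since $\Psi_\alpha''(0)=1$, each of them has mean zero and satisfies

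$$\mathbf E(f,\xi_\alpha)(g,\xi_\alpha)=(f,g).$$

Judged by their covariance, all of them belong to the case $\beta=0$ of (2).

THEOREM 3. *Let (6), (7) hold, let $0<\delta\le1$, and put $\beta=1/\alpha-1/2$. The following statements hold with constants that may also depend on $\alpha$.*

*(i) If $0<\alpha<1$, then $\Delta^*_{n,\delta}(A,X_s^R,\xi_\alpha)\asymp n^{-s}$. If $1\le\alpha\le2$, then*

$$\Delta^*_{n,\delta}(A,X_s^R,\xi_\alpha)\asymp n^{-s}+\big(\delta n^{-\beta}\big)^{\frac{s}{s+a+1/2}}. \tag{23}$$

*(ii) If $1\le\alpha<2$ and $0<\varepsilon\le1$, the least $n\ge1$ with $\Delta^*_{n,\delta}(A,X_s^R,\xi_\alpha)\le\varepsilon$ has the order*

$$\varepsilon^{-1/s}+\Big(\delta\,\varepsilon^{-\frac{s+a+1/2}{s}}\Big)^{1/\beta}.$$

*(iii) For every $\alpha\in(0,2]$, every linear estimator based on a fixed design of $n$ functionals has worst-case error at least $c\big(n^{-s}+\delta^{s/(s+a+1/2)}\big)$.*

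PROOF. We have $n+\Psi_\alpha(u)\asymp n+u^\alpha$, uniformly in $n\ge1$ and $u>0$. Hence $\omega_n=0$ for $\alpha<1$, and $\omega_n\asymp n^{1-1/\alpha}$ for $1\le\alpha\le2$. Theorem 2 gives (i). Assertion (ii) follows by solving (23) for $n$. The risk of a linear estimator is the same under $\xi_\alpha$ as under $\xi_2$, so (iii) follows from (23) with $\alpha=2$. ∎

For $1\le\alpha\le2$, the error in (23) keeps the noise-free order $n^{-s}$ up to $n\asymp\delta^{-1/(s+a-\beta+1/2)}$, and no further. At that point it has the order

$$\delta^{\frac{s}{s+a-\beta+1/2}},\qquad \beta=\frac1\alpha-\frac12\in\Big[0,\frac12\Big].$$

These are the rate (2) and the difficulty that Nussbaum and Pereverzev (1999) found for Gaussian noise of smoothness $\beta$. Here they arise from white noises. If the degree of ill-posedness is read off at this point, it equals $a+1-1/\alpha$. It moves from the Gaussian value $a+1/2$ at $\alpha=2$ to the deterministic value $a$ at $\alpha=1$.

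For $\alpha<2$ the error continues to decrease beyond this point, at the slower speed given by (23). For example, by (ii), reaching the deterministic accuracy $\delta^{s/(s+a)}$ under the noise $\xi_\alpha$, $1\le\alpha<2$, takes

$$n\asymp\delta^{-\frac{\alpha}{(2-\alpha)(s+a)}}$$

observations. No fixed or sequential design of Section 2 reaches it with a smaller order of difficulty. By (iii), for small $\delta$ no linear estimator based on a fixed design reaches it with any number of observations.

## References

[1] AÏT-SAHALIA, Y. and JACOD, J. (2008). Fisher's information for discretely sampled Lévy processes. *Econometrica* **76** 727-761.

[2] BISSANTZ, N., HOHAGE, T., MUNK, A. and RUYMGAART, F. (2007). Convergence rates of general regularization methods for statistical inverse problems and applications. *SIAM J. Numer. Anal.* **45** 2610-2636.

[3] DUPONT, T. and SCOTT, R. (1980). Polynomial approximation of functions in Sobolev spaces. *Math. Comp.* **34** 441-463.

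[4] HARRACH, B., JAHN, T. and POTTHAST, R. (2023). Regularising linear inverse problems under unknown non-Gaussian white noise allowing repeated measurements. *IMA J. Numer. Anal.* **43** 443-500.

[5] HOHAGE, T. and WERNER, F. (2014). Convergence rates for inverse problems with impulsive noise. *SIAM J. Numer. Anal.* **52** 1203-1221.

[6] INDYK, P., PRICE, E. and WOODRUFF, D. P. (2011). On the power of adaptivity in sparse recovery. In *Proc. 52nd IEEE Symposium on Foundations of Computer Science* 285-294.

[7] IVANOV, V. K., VASIN, V. V. and TANANA, V. P. (1978). *Theory of linear ill-posed problems and its applications.* Nauka, Moscow.

[8] KRIEG, D. (2019). Optimal Monte Carlo methods for $L^2$-approximation. *Constr. Approx.* **49** 385-403.

[9] LAST, G. and PENROSE, M. (2018). *Lectures on the Poisson process.* Cambridge University Press.

[10] MATHÉ, P. and PEREVERZEV, S. V. (2001). Optimal discretization of inverse problems in Hilbert scales. Regularization and self-regularization of projection methods. *SIAM J. Numer. Anal.* **38** 1999-2021.

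[11] MOURTADA, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.* **50** 2157-2178.

[12] NATTERER, F. (1984). Error bounds for Tikhonov regularization in Hilbert scales. *Applic. Analysis* **18** 29-37.

[13] NOVAK, E. (1992). Optimal linear randomized methods for linear operators in Hilbert spaces. *J. Complexity* **8** 22-36.

[14] NUSSBAUM, M. and PEREVERZEV, S. (1999). The degrees of ill-posedness in stochastic and deterministic noise models. Preprint No. 509, WIAS Berlin.

[15] SATO, K. (1999). *Lévy processes and infinitely divisible distributions.* Cambridge University Press.

[16] TRAUB, J. F., WASILKOWSKI, G. W. and WOŹNIAKOWSKI, H. (1988). *Information-Based Complexity.* Academic Press, New York.

[17] WASILKOWSKI, G. W. and WOŹNIAKOWSKI, H. (2007). The power of standard information for multivariate approximation in the randomized setting. *Math. Comp.* **76** 965-988.
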